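# A Short Proof of the Unlearning Bound for PDUDT under Dynamic Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Qiao et al. (2025), which bounds the distance between the output of their decentralized unlearning algorithm PDUDT and a retrained model. The original argument solves coupled estimates for consensus errors, gradient norms and the distance between two trajectories. We replace these estimates with one induction, which compares every client with centralized gradient descent. It gives a mean-square distance of at most $12\eta^2t_1^2(\sigma_1^2+\sigma_2^2)$ after $t_1$ rounds with step size $\eta$, where $\sigma_1$ and $\sigma_2$ measure sampling noise and heterogeneity. A descent estimate then recovers the original bound, with its constants and its whole step-size range. The new bound is smaller by a factor of at least $\sqrt{2t_1}$ and holds for each client separately.

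## 1. Introduction

In decentralized learning, a client's gradients influence even those models whose owners it never contacts. When that client withdraws, the others need models close to the ones they would have obtained without it. PDUDT (Qiao et al., 2025) produces such models from stored gradients and then adds Gaussian noise. Its main result, Theorem 4.9 of that paper, bounds the distance to retraining and thereby sets the noise level.

The published proof runs through Equations (12)–(53) of that paper, and its length has three sources. **(1) The estimates are coupled.** The distance between the two runs depends on their consensus errors. These depend on gradient norms, which depend on the consensus errors again. **(2) The runs use different networks.** Each needs its own spectral estimate, and averages over $n$ and $n-1$ clients must be reconciled. **(3) The correction has random weights.** It is bounded separately, which produces a second square root.

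We avoid all three by measuring each stochastic gradient against one deterministic vector, the gradient of centralized descent in the same round. Every mixing step preserves this vector. So does the unlearning correction, because it interpolates between two mixing steps. The vector therefore cancels, and its size never has to be estimated.

*Table 1. Comparison of the two proofs.*

| | Qiao et al. (2025) | This paper |
|---|---|---|
| Recursive estimates | Two consensus errors, two gradient sums, one distance | One induction |
| Spectral estimates | Used for both runs | None |
| Unlearning correction | Separate lemma | A convex combination |
| Quantity bounded | Average model | Every local model |

The contributions are as follows.

- We give a short, self-contained proof of their Theorem 4.9 in a stronger form. That theorem is printed without an expectation on its random left-hand side, although its proof estimates second moments. We prove the mean-square bound. We also prove the almost-sure bound for bounded noise, and show that it is false under bounded variance alone.
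- We deduce $(\epsilon,\beta)$-indistinguishability at the original noise level when $\beta\ge1/t_1$ or the gradient noise is bounded, and at an adjusted level for all $\beta$. An example shows that their Corollary 4.10 needs some such qualification.

## 2. Related Work

### 2.1. Approximate Unlearning

PDUDT adapts the weighted gradient residuals of FedRecovery (Zhang et al., 2023) to networks without a server. Later certified decentralized methods use Newton-type corrections (Wu et al., 2026), random walks (Lamri & Maniatakos, 2026) or checkpoint selection (TRACE-DU, 2026). These works analyze different algorithms, and we know of no second proof of the PDUDT bound.

Mu & Klabjan (2025) turn a moment bound on the distance to retraining into indistinguishability by Markov's inequality. Our corollary uses their argument, together with the usual analysis of the Gaussian mechanism (Dwork & Roth, 2014).

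### 2.2. Trajectory Comparison

Tracking two gradient trajectories is standard in algorithmic stability (Hardt et al., 2016) and federated unlearning (Fraboni et al., 2024). The closest precedent for our proof is Wang et al. (2019), who compare federated iterates with an auxiliary centralized descent under bounded gradient divergence. We borrow that device. Our descent estimate is the standard one for nonconvex SGD (Ghadimi & Lan, 2013; Lian et al., 2017).

Our contribution is to show that a single such comparison controls training, retraining and the PDUDT correction together, and that the result implies the published bound.

## 3. Decentralized Unlearning

### 3.1. Problem Setup

There are $n\ge2$ clients with losses $f_i(\theta)=\mathbb E F_i(\theta,\xi_i)$ on $\mathbb R^d$, and $f=\frac1n\sum_{i=1}^nf_i$. Client $n$ withdraws after $t_1\ge1$ rounds. Training and retraining start all their clients at the same point $\theta^0$ and follow

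$$
\theta_i^{t+1}=\theta_i^t-\eta\sum_{j=1}^nW_{ij}^t\,g_j^t,\qquad
\tilde\theta_i^{t+1}=\tilde\theta_i^t-\eta\sum_{j=1}^{n-1}\tilde W_{ij}^t\,\tilde g_j^t, \tag{1}
$$

where $g_j^t=\nabla F_j(\theta_j^t,\xi_j^t)$ and $\tilde g_j^t=\nabla F_j(\tilde\theta_j^t,\tilde\xi_j^t)$.

As in the original analysis, the matrices form arbitrary fixed sequences. Within each run, samples are independent across clients and rounds and give unbiased gradients. The joint distribution of the two runs is arbitrary.

### 3.2. Algorithm Design

In PDUDT, each client $i<n$ computes

$$
\bar{\bar\theta}_i^{t_1}=\theta_i^{t_1}-\sum_{t<t_1}p_i^t\delta_i^t,\qquad
\delta_i^t=\eta\sum_{j=1}^{n-1}\tilde W_{ij}^tg_j^t-\eta\sum_{j=1}^nW_{ij}^tg_j^t. \tag{2}
$$

The weights $p_i^t$ are proportional to $\|\sum_jW_{ij}^tg_j^t\|^2$ and sum to one over $t$. The early-stopping variant supports them on an initial segment of rounds. We use only $0\le p_i^t\le1$, so both variants are covered.

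Finally, independent $\mathcal N(0,(n-1)\sigma^2\mathbb I_d)$ noise is added to each $\bar{\bar\theta}_i^{t_1}$. Perturbed retraining does the same to each $\tilde\theta_i^{t_1}$. For $\epsilon>0$, $0<\beta<1$ and a distance bound $d_1$, the scale is

$$
\sigma=\frac{d_1}{\sqrt2\,\big(\sqrt{\log(1/\beta)+\epsilon}-\sqrt{\log(1/\beta)}\big)}. \tag{3}
$$

## 4. Theoretical Guarantee

We first fix the notion of indistinguishability and recall the hypotheses of Qiao et al.

**Definition 4.1** (Indistinguishability; Neel et al., 2021). Random vectors $X,Y$ are $(\epsilon,\beta)$-indistinguishable if $\Pr(X\in S)\le e^\epsilon\Pr(Y\in S)+\beta$ for every measurable $S$, and likewise with $X$ and $Y$ exchanged.

**Assumption 4.2** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.3** (Bounded variance). For every $i$ and $\theta$,

$$
\mathbb E\|\nabla F_i(\theta,\xi)-\nabla f_i(\theta)\|^2\le\sigma_1^2,\qquad \|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma_2^2.
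$$

The second bound is imposed client by client, as it is used in their Equations (21) and (58). We write $s^2=\sigma_1^2+\sigma_2^2$. We call the noise *bounded* if the first inequality holds almost surely without the expectation.

**Assumption 4.4** (Mixing matrices). The matrices $W^t$ and $\tilde W^t$ are symmetric and doubly stochastic. Apart from one eigenvalue equal to $1$, their eigenvalues have modulus at most $\rho_1<1$ and $\rho_2<1$, respectively. For $n=2$, set $\rho_2=0$.

The numbers $\rho_1,\rho_2$ are needed only to write down the original bound.

### 4.1. Unlearning Performance

Define the gap between the averages and the two loss decreases by

$$
G=\frac1{n-1}\sum_{i<n}\big(\bar{\bar\theta}_i^{t_1}-\tilde\theta_i^{t_1}\big),
$$

$$
\Delta=f(\theta^0)-\mathbb Ef\Big(\frac1n\sum_{i\le n}\theta_i^{t_1}\Big),\qquad
\tilde\Delta=f(\theta^0)-\mathbb Ef\Big(\frac1{n-1}\sum_{i<n}\tilde\theta_i^{t_1}\Big).
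$$

The bound of Qiao et al. is $\sqrt R+\sqrt{R'}$, where

$$
R=I_1\sigma_1^2+I_2\sigma_2^2+I_3\Delta+I_4\tilde\Delta,\qquad R'=I_1'\sigma_1^2+I_2'\sigma_2^2+I_3'\Delta.
$$

Their constants are

$$
D_1=1-24\eta^2L^2\rho_1^2nt_1,\quad D_2=1-36\eta^2L^2\rho_2^2(n-1)t_1,\quad D_3=\rho_1^2+\rho_2^2+\tfrac1{(n-1)^2},
$$

$$
E_1=\frac{(6+4\rho_1^2)\rho_1^2}{D_1},\qquad E_2=\frac{\rho_2^2}{D_2},\qquad E_3=\frac{8(1+\rho_1^2)\rho_1^2}{nD_1},
$$

$$
\begin{aligned}
I_1&=(24\eta^4L^2nt_1^4+144\eta^5L^3t_1^4)(E_1+E_2+E_3)+8\eta^2(5+2\rho_1^2)t_1^3,\\
I_2&=144\eta^4L^2nt_1^4(E_1+3E_2+2E_3)+48\eta^2(1+\rho_1^2)t_1^3,\\
I_3&=288\eta^3L^2nt_1^3(E_1+E_3)+192\eta(1+\rho_1^2)t_1^2/n,\\
I_4&=288\eta^3L^2nt_1^3E_2,\\
I_1'&=6\big(\eta^2n+3\eta^3L+12\eta^4L^2\rho_1^2n^2t_1/D_1+72\eta^5L^3\rho_1^2nt_1/D_1\big)D_3t_1^2,\\
I_2'&=\big(18\eta^2n+432\eta^4L^2\rho_1^2n^2t_1/D_2\big)D_3t_1^2,\\
I_3'&=\big(36\eta nt_1+864\eta^3L^2\rho_1^2n^2t_1^2/D_1\big)D_3.
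\end{aligned}
$$

We show that the first square root alone suffices.

**Theorem 4.5.** *Suppose that Assumptions 4.2–4.4 hold and*

$$
0<\eta<\min\Big\{\frac1{\sqrt{12L^2t_1^2}},\ \frac1{\sqrt{24L^2\rho_1^2nt_1}},\ \frac1{\sqrt{36L^2\rho_2^2(n-1)t_1}}\Big\}.
$$

*Then every client $i<n$ satisfies*

$$
\mathbb E\big\|\bar{\bar\theta}_i^{t_1}-\tilde\theta_i^{t_1}\big\|^2\ \le\ 12\eta^2t_1^2s^2\ \le\ \frac R{2t_1}. \tag{4}
$$

*The same bounds hold for $\mathbb E\|G\|^2$. In particular,*

$$
\mathbb E\|G\|\le\big(\mathbb E\|G\|^2\big)^{1/2}\le\sqrt R.
$$

*If the noise is bounded, then also $\|G\|\le4\eta t_1s\le\sqrt R$ almost surely.*

Adding $\sqrt{R'}$ to the right-hand side gives Theorem 4.9 of Qiao et al. The complete proof is in Appendices B–E. It yields the following unlearning guarantee.

**Corollary 4.6.** *Under the hypotheses of Theorem 4.5, use (3) with any $d_1\ge\eta t_1s\sqrt{24/\beta}$ or, if the noise is bounded, any $d_1\ge4\eta t_1s$. Then the averaged outputs of PDUDT and perturbed retraining are $(\epsilon,\beta)$-indistinguishable. In particular, the original choice $d_1=\sqrt R+\sqrt{R'}$ is valid for $\beta\ge1/t_1$, and for every $\beta$ if the noise is bounded.*

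### 4.2. Discussion

**Role of the expectation.** Under bounded variance alone, $\|G\|$ can exceed $\sqrt R+\sqrt{R'}$ with positive probability, and the original noise level can fail for small $\beta$ (Appendix G.1). The original theorem must therefore be read as a moment bound, in agreement with its Equations (49) and (51).

**The original derivation.** Between their Equations (22) and (23), Qiao et al. count a sum over pairs of rounds as a sum over single rounds, which drops a factor $t-1$. Our proof does not use this step. Also, the denominator $D_2$ in $I_2'$ appears to be a misprint for $D_1$. Theorem 4.5 implies either version wherever its square root is real. With $D_1$, it is always real (Appendix E).

**Sharpness.** The order $\eta t_1s$ cannot be improved in general (Appendix G.1). The theorem also covers $p_i^t=0$, so this worst-case bound does not measure any benefit of the residual correction.

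**Subsequent training.** Theorem 4.11 of Qiao et al. is a separate claim about training after unlearning, and the unlearning bound does not depend on it. We do not reprove it, since it fails as stated (Appendix G.2).

## 5. Conclusion

The PDUDT bound follows from a single comparison. When $\eta Lt_1\le1/\sqrt{12}$, every stochastic gradient in either run stays close to the gradient of centralized descent. Mixing and unlearning form convex combinations of these gradients, so the resulting models stay close under any sequence of topologies.

## A. Notation Table

The two lemmas treat training and retraining together, using the following notation.

*Table 2. Notation for the proofs.*

| Notation | Description |
|---|---|
| $(m,w_i^t,A^t)$ | Either $(n,\theta_i^t,W^t)$ or $(n-1,\tilde\theta_i^t,\tilde W^t)$ |
| $\bar w^t$ | The average $\frac1m\sum_{i\le m}w_i^t$ |
| $x^t$ | Centralized descent: $x^0=\theta^0$ and $x^{t+1}=x^t-\eta\nabla f(x^t)$ |
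| $e_i^t$ | The stochastic gradient of client $i$ in round $t$ of the run, minus $\nabla f(x^t)$ |
| $a$ | $1+6\eta L/n$ |

The step-size condition gives $\eta^2L^2t_1^2\le1/12$. Hence $\eta L\le1/3$ and $a\le2$.

## B. Some Important Theoretical Results

The first lemma gives the distance bound.

**Lemma B.1.** *In either run, for all $i\le m$ and $0\le t<t_1$,*

$$
L^2\,\mathbb E\|w_i^t-x^t\|^2\le\frac{s^2t^2}{6t_1^2},\qquad \mathbb E\|e_i^t\|^2\le2s^2.
$$

The second lemma is needed only for the comparison with $R$, because $\Delta$ and $\tilde\Delta$ may be negative.

**Lemma B.2.** *Let*

$$
P=12\Delta+\eta t_1(a\sigma_1^2+\sigma_2^2),\qquad Q=12\tilde\Delta+\eta t_1(a\sigma_1^2+18\sigma_2^2).
$$

*Then $P\ge0$, and $Q\ge0$ if $n\ge3$.*

## C. Proof of Lemma B.1

Since each row of $A^k$ sums to one,

$$
w_i^t-x^t=-\eta\sum_{k<t}\sum_{j\le m}A_{ij}^ke_j^k. \tag{5}
$$

Suppose that the second bound holds in all rounds before $t$, which is vacuous for $t=0$. By Minkowski's inequality, (5) gives $\mathbb E\|w_i^t-x^t\|^2\le2\eta^2t^2s^2$. This implies the first bound in round $t$.

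The fresh sampling noise has conditional mean zero, and $(u+v)^2\le\frac32u^2+3v^2$. Therefore

$$
\begin{aligned}
\mathbb E\|e_i^t\|^2
&\le\sigma_1^2+\mathbb E\|\nabla f_i(w_i^t)-\nabla f(x^t)\|^2\\
&\le\sigma_1^2+\mathbb E\big(\sigma_2+L\|w_i^t-x^t\|\big)^2
\le\sigma_1^2+\tfrac32\sigma_2^2+\tfrac12s^2\le2s^2.
\end{aligned}
$$

This closes the induction. ∎

## D. Proof of Lemma B.2

Since each column of $A^t$ sums to one, $\bar w^t$ moves by $-\eta$ times the average stochastic gradient. Given the past of the run, this gradient has mean $h^t=\frac1m\sum_j\nabla f_j(w_j^t)$ and variance at most $\sigma_1^2/m$. Smoothness and $\eta L\le1$ give

$$
\begin{aligned}
\mathbb Ef(\bar w^{t+1})-\mathbb Ef(\bar w^t)
&\le\mathbb E\Big[-\eta\langle\nabla f(\bar w^t),h^t\rangle+\frac\eta2\|h^t\|^2\Big]+\frac{\eta^2L\sigma_1^2}{2m}\\
&\le\frac\eta2\,\mathbb E\|h^t-\nabla f(\bar w^t)\|^2+\frac{\eta^2L\sigma_1^2}{2m}.
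\end{aligned} \tag{6}
$$

At every point, $\frac1m\sum_{j\le m}\nabla f_j$ is within $c$ of $\nabla f$, where $c=0$ for training and $c=\sigma_2$ for retraining. Also $\sum_j\|w_j^t-\bar w^t\|^2\le\sum_j\|w_j^t-x^t\|^2$, since the mean minimizes the sum of squared distances. By Lemma B.1,

$$
\frac12\,\mathbb E\|h^t-\nabla f(\bar w^t)\|^2\le\frac{L^2}m\sum_j\mathbb E\|w_j^t-\bar w^t\|^2+c^2\le\frac{s^2t^2}{6t_1^2}+c^2.
$$

Summing (6) and using $\sum_{t<t_1}t^2\le t_1^3/3$, we obtain

$$
12\big(\mathbb Ef(\bar w^{t_1})-f(\theta^0)\big)\le\eta t_1\Big(\frac23s^2+12c^2+\frac{6\eta L}m\sigma_1^2\Big).
$$

For training, this gives $P\ge0$. For retraining with $n\ge3$, it gives $Q\ge0$, because

$$
\frac{6\eta L}{n-1}-\frac{6\eta L}n=\frac{6\eta L}{n(n-1)}\le\frac13.\qquad\blacksquare
$$

## E. Proof of Theorem 4.5

**The distance.** Write $e_j^t$ for the errors in training and $\tilde e_j^t$ for those in retraining. Fix $i<n$ and put

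$$
u^t=\sum_{j\le n}W_{ij}^te_j^t,\qquad v^t=\sum_{j<n}\tilde W_{ij}^te_j^t,\qquad \tilde v^t=\sum_{j<n}\tilde W_{ij}^t\tilde e_j^t.
$$

By Lemma B.1 and convexity, each of these vectors has mean square at most $2s^2$. When we subtract the retrained model from (2), the terms $\nabla f(x^t)$ cancel and leave

$$
\bar{\bar\theta}_i^{t_1}-\tilde\theta_i^{t_1}=\eta\sum_{t<t_1}\big[\tilde v^t-(1-p_i^t)u^t-p_i^tv^t\big]. \tag{7}
$$

For every $p\in[0,1]$ we have $1+(1-p)^2+p^2\le2$. By Cauchy–Schwarz, the squared norm of each bracket is thus at most $2(\|\tilde v^t\|^2+\|u^t\|^2+\|v^t\|^2)$, however $p_i^t$ depends on the samples. Its expectation is at most $12s^2$. Minkowski's inequality now gives the first inequality in (4).

**Comparison with $R$.** Collecting terms in the definition of $R$ gives the identity

$$
\begin{aligned}
R={}&24\eta^3L^2nt_1^3\Big[(E_1+E_3)P+E_2Q+(5E_1+11E_3)\eta t_1\sigma_2^2\Big]\\
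&+16(1+\rho_1^2)\eta t_1^2\Big[\frac Pn+\eta t_1\Big(1-\frac an\Big)\sigma_1^2+\eta t_1\Big(3-\frac1n\Big)\sigma_2^2\Big]+24\eta^2t_1^3\sigma_1^2.
\end{aligned}
$$

The step-size condition makes $D_1$ and $D_2$ positive, so $E_1,E_2,E_3\ge0$. The first bracket is then nonnegative by Lemma B.2, since $E_2=0$ when $n=2$. The second is at least $\frac52\eta t_1\sigma_2^2$, since $a\le2\le n$. Hence

$$
R\ge24\eta^2t_1^3s^2, \tag{8}
$$

which is the second inequality in (4). Convexity transfers (4) to the average $G$.

**Bounded noise.** If $\|e_j^k\|\le2s$ for all $j$ and all $k<t$, then (5) gives

$$
\|e_i^t\|\le\sigma_1+\sigma_2+2\eta Lt_1s\le\big(\sqrt2+1/\sqrt3\big)s\le2s.
$$

By induction, this holds almost surely in both runs. Each bracket in (7) then has norm at most $4s$, so $\|G\|\le4\eta t_1s\le\sqrt R$ by (8). ∎

*Remark.* With $D_1$ in place of $D_2$ in $I_2'$, collecting terms in the same way gives

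$$
R'=\frac{3\eta nt_1D_3}{D_1}\big[P+\eta t_1(D_1\sigma_1^2+5\sigma_2^2)\big]\ge0.
$$

## F. Proof of Corollary 4.6

If $s=0$, then $G=0$ and the two outputs have the same distribution. Assume $s>0$ and put $\lambda=\log(1/\beta)$. Equation (3) says that

$$
\epsilon=\frac{d_1^2}{2\sigma^2}+\frac{d_1}\sigma\sqrt{2\lambda}.
$$

Condition on the samples of both runs. The two averaged outputs are then Gaussian with covariance $\sigma^2\mathbb I_d$, and their means are at distance $r=\|G\|$. Under either law, its log-likelihood ratio against the other is $r^2/(2\sigma^2)+rZ/\sigma$, with $Z$ standard normal.

If $r\le d_1$, this ratio exceeds $\epsilon$ with probability at most $\Pr(Z>\sqrt{2\lambda})\le\beta/2$. The conditional laws are then $(\epsilon,\beta/2)$-indistinguishable. Averaging over the samples shows that the outputs are indistinguishable with parameters

$$
\big(\epsilon,\ \beta/2+\Pr(\|G\|>d_1)\big).
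$$

For the first choice of $d_1$, Markov's inequality and (4) bound the last probability by $\beta/2$. For the second choice it is zero. The final assertion of the corollary follows from (8). ∎

## G. Limits of the Original Statements

The examples below are not used in the proofs above. All have $n=3$, $d=1$, $\theta^0=0$ and $W_{ij}^t=1/3$.

### G.1. The Unlearning Bound

Take $\tilde W_{ij}^t=1/2$, $t_1=2$, $L=1$, $\eta=1/10$, $F_1=F_2=0$ and $F_3(\theta,\xi)=\xi\theta$. Let $\xi=b$ with probability $q=1/(1+b^2)$, and $\xi=-1/b$ otherwise. Then every $f_i$ vanishes, $\sigma_1=1$ and $\sigma_2=0$. Thus $d_1=\sqrt R+\sqrt{R'}$ does not depend on $b$.

Retraining stays at $0$. With probability $q^2$, both samples of client $3$ equal $b$, and then $G=-b/30$. So the almost-sure bound $|G|\le d_1$ fails for large $b$.

Now fix $\epsilon$ and let $\beta=q^2/4$, so that $\sigma=O(\sqrt{\log b})$. The averaged PDUDT output lies in $(-\infty,-b/30]$ with probability at least $q^2/2=2\beta$. For perturbed retraining, that probability is at most $\exp(-b^2/(1800\sigma^2))=o(\beta)$. Hence $(\epsilon,\beta)$-indistinguishability also fails for large $b$.

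For sharpness, take instead $F_3(\theta)=\theta$, any $t_1$ and any admissible $\eta$. Then $s=2/3$ and $|G|=\eta(t_1-1)/3$.

### G.2. The Convergence Bound

Let clients $1$ and $2$ continue the retraining rule in (1) from their PDUDT outputs for $T$ rounds, with step size $\hat\eta=T^{-3/4}$ and exact gradients. Write $y^t$ for their average model and $\tilde f=(f_1+f_2)/2$. Let $V$ be the mean-square deviation of the PDUDT outputs from their average. As $T\to\infty$, Theorem 4.11 of Qiao et al. implies

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\tilde f'(y^t)|^2\le3L^2V. \tag{9}
$$

Take $t_1=1$ and

$$
f_{1,2}'(y)=y\pm\big(1+\tfrac12\sin y\big),\qquad f_3'(y)=y,\qquad \tilde W^t=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$

The assumptions hold with $L=\sigma_2=3/2$, and $\tilde f'(y)=y$. The minimizers of $f_1$ and $f_2$ exceed $-1$ and $1$, respectively, so their average $y^*$ is positive.

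The update is $\theta\mapsto\theta-\hat\eta\tilde W^t\nabla\Phi(\theta)$, where $\Phi(\theta)=f_1(\theta_1)+f_2(\theta_2)$ is $\frac12$-strongly convex and $\frac32$-smooth. The eigenvalues of $\tilde W^t$ are $1$ and $\frac12$. For $\hat\eta\le\frac13$, each step therefore lowers $\Phi$ by at least $\frac{\hat\eta}4\|\nabla\Phi\|^2\ge\frac{\hat\eta}4(\Phi-\min\Phi)$.

Since $\hat\eta T\to\infty$, we get $y^t\to y^*$ in mean square, uniformly over $t\ge T/2$. The left side of (9) is thus at least $(y^*)^2/2$. On the other hand, $\Delta=\tilde\Delta=0$ and $d_1=O(\eta)$, so $V=O(\eta^2)$ for fixed $\epsilon,\beta$. Hence (9) fails when the original step size $\eta$ is small.
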